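# A converse to the Petz-Rényi uncertainty relations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uncertainty relations list the means and fluctuations that two quantum states cannot produce. We prove converse theorems in finite dimension, for any number of observables. With symmetrized covariances, a one-parameter family of uncertainty relations is necessary and sufficient for the observables to exist. With commutators included, the Nussbaum-Szkoła version of this family is necessary, and it becomes sufficient after attaching one qubit in the states $|0\rangle$, $|+\rangle$. This gives the largest Holevo fidelity compatible with given means and covariance bounds, up to a sharp factor of 4. For full-rank states, we find the exact rate at which copies of one pair reproduce all observables of another, with equal means and no larger variances. It is set by the Petz-Rényi relative entropies of orders in $[1/2,1]$ and the sandwiched ones of orders in $(1,2]$. With commutators, and one auxiliary qubit of subexponentially small overlap, the Petz orders in $(0,1)$ alone decide the many-copy comparison. Their mixtures, endpoints included, are the only additive dissimilarities that are finite on nonorthogonal pairs and monotone under simulation of covariance matrices.

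***Introduction –*** For finite-dimensional states $\rho,\sigma$, the Petz-Rényi relative entropy [1] and its symmetric version are

$$D_\alpha(\rho\|\sigma)=\frac{\ln \operatorname{tr}\rho^\alpha\sigma^{1-\alpha}}{\alpha-1},\qquad \tilde D_\alpha=\frac{D_\alpha(\rho\|\sigma)+D_\alpha(\sigma\|\rho)}2 .$$

The limit $\alpha\to1$ is the relative entropy $D$. At $\alpha=1/2$ both equal $-\ln F_H$, where $F_H=(\operatorname{tr}\sqrt\rho\sqrt\sigma)^2$ is Holevo's fidelity [2].

Salazar [3] obtained $\tilde D_\alpha\ge B(\alpha,s)$. Here $s$ is a normalized signal-to-noise ratio of one observable, and $B(\alpha,s)$ is the Rényi relative entropy between $(\frac{1+s}2,\frac{1-s}2)$ and $(\frac{1-s}2,\frac{1+s}2)$. This relation contains several thermodynamic uncertainty relations [4]. It has since been extended to operator convex divergences [5] and to several observables with symmetrized covariances [6].

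These relations are tight in the sense that *some* pair of states saturates them. We ask a stronger question. Suppose that the states are given, and that a desired list of means and covariances violates no uncertainty relation. Do observables with these statistics exist?

For Hermitian $\hat\theta_1,\dots,\hat\theta_n$, let

$$(C_\rho)_{jk}=\langle\hat\theta_j\hat\theta_k\rangle_\rho-\langle\hat\theta_j\rangle_\rho\langle\hat\theta_k\rangle_\rho .$$

The real part of $C_\rho$ is the symmetrized covariance, and the imaginary part records the commutators.

A *specification* consists of vectors $\mu,\nu\in\mathbb R^n$ and positive semidefinite $n\times n$ matrices $V,W$. The pair $(\rho,\sigma)$ *meets* it if some observables have means $\mu$ in $\rho$ and $\nu$ in $\sigma$, with $C_\rho\le V$ and $C_\sigma\le W$. For real $V,W$, the pair meets it *in variance* if we require only $\operatorname{Re}C_\rho\le V$ and $\operatorname{Re}C_\sigma\le W$ of the covariances.

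For $0<\lambda<1$, the signal-to-noise ratio of the specification is

$$S_\lambda=\lambda(1-\lambda)\,(\mu-\nu)^T\big[\lambda V+(1-\lambda)W^T\big]^{-1}(\mu-\nu).\tag{1}$$

The inverse is taken on the range, and $S_\lambda=\infty$ if $\mu-\nu$ lies outside it. For $\rho=\sum_i p_i|p_i\rangle\langle p_i|$ and $\sigma=\sum_j q_j|q_j\rangle\langle q_j|$, put

$$\Omega_\lambda(\rho,\sigma)=\sum_{p_iq_j>0}\frac{p_iq_j\,|\langle p_i|q_j\rangle|^2}{\lambda p_i+(1-\lambda)q_j}.\tag{2}$$

This is a harmonic overlap of the Nussbaum-Szkoła distributions $p_i|\langle p_i|q_j\rangle|^2$ and $q_j|\langle p_i|q_j\rangle|^2$ [7]. Let $M_\lambda(\rho,\sigma)$ be the minimum of $\Omega_\lambda$ over the outcome distributions of projective measurements. One has $\Omega_\lambda\le M_\lambda$, with equality for commuting states.

Let $\Pi_\rho,\Pi_\sigma$ be the support projections, and set $c(\rho,\sigma)=\|\Pi_\rho\Pi_\sigma\|_\infty^2$. *Attaching a qubit of overlap $c$* means passing to $(\rho\otimes|\psi\rangle\langle\psi|,\ \sigma\otimes|\phi\rangle\langle\phi|)$ with $|\langle\psi|\phi\rangle|^2=c$.

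***Theorem 1*** (*Converse uncertainty relation*). *Fix a pair of states and a specification. Each inequality below is required for all $\lambda\in(0,1)$.*

*(a) If $V,W$ are real, the pair meets the specification in variance if and only if*

$$M_\lambda(\rho,\sigma)\le\frac1{1+S_\lambda}.\tag{3}$$

*(b) If the pair meets the specification, then*

$$\Omega_\lambda(\rho,\sigma)\le\frac1{1+S_\lambda}.\tag{4}$$

*(c) The pair meets the specification if $c=c(\rho,\sigma)<1$ and*

$$\Omega_\lambda(\rho,\sigma)\le\frac{1-c}{1+S_\lambda}.\tag{5}$$

*In particular, every pair obeying (4) meets it after a qubit of overlap $1/2$ is attached.*

*(d) The overlap $1/2$ cannot be increased. Neither can the factor $1-c$, for any $c\in(0,1)$.*

A single qubit therefore suffices, whatever the dimension and the number of observables. To pass to Rényi orders $0<\alpha<1$, define

$$Z_\alpha=\int_0^1\frac{\beta_\alpha(\lambda)\,d\lambda}{1+S_\lambda},\qquad \beta_\alpha(\lambda)=\frac{\sin\pi\alpha}{\pi}\lambda^{-\alpha}(1-\lambda)^{\alpha-1},\qquad F_*=Z_{1/2}^2 .$$

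***Corollary 1.*** *For $0<\alpha<1$, every pair meeting a specification obeys $\operatorname{tr}\rho^\alpha\sigma^{1-\alpha}\le Z_\alpha$, and hence*

$$\tilde D_\alpha\ge\frac{\ln (Z_\alpha Z_{1-\alpha})}{2(\alpha-1)}.\tag{6}$$

*One such pair, of dimension $2(n+1)$, attains (6) within $\ln2/(1-\alpha)$ for all these orders at once. The supremum of Holevo's fidelity over such pairs satisfies*

$$\max\{F_*/4,\ F_*^2\}\le\sup F_H\le F_* .\tag{7}$$

*The constant 4 is optimal. For real $V,W$, a commuting pair attains (6) exactly.*

We next compare two pairs. Write $(\rho,\sigma)\succeq_{\rm v}(\rho',\sigma')$ if a linear map sends every observable of the second pair to an observable of the first, preserving both means and increasing neither variance. Write $\succeq$ if the map also increases neither covariance matrix of any family of observables. A channel from the first pair to the second implies both relations, by the Kadison-Schwarz inequality.

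The *rate* of either relation is the supremum of $r$ such that it holds between $N$ copies of the first pair and $\lfloor rN\rfloor$ copies of the second, for all large $N$. No error is allowed.

Let $\bar D_\alpha=D_\alpha$ for $\alpha\le1$. For $\alpha>1$, let it be the sandwiched relative entropy [8],

$$\bar D_\alpha(\rho\|\sigma)=\frac1{\alpha-1}\ln\operatorname{tr}\big(\sigma^{\frac{1-\alpha}{2\alpha}}\rho\,\sigma^{\frac{1-\alpha}{2\alpha}}\big)^\alpha .$$

***Theorem 2*** (*Exchange rate of precision*). *For full-rank states with $\rho'\ne\sigma'$, the rate of $\succeq_{\rm v}$ is*

$$R=\min_{1/2\le\alpha\le2}\ \min\left\{\frac{\bar D_\alpha(\rho\|\sigma)}{\bar D_\alpha(\rho'\|\sigma')},\ \frac{\bar D_\alpha(\sigma\|\rho)}{\bar D_\alpha(\sigma'\|\rho')}\right\}.\tag{8}$$

***Theorem 3*** (*Completeness of the Petz-Rényi family*). *For two nonorthogonal pairs, the following are equivalent.*

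*(i) $D_\alpha(\rho\|\sigma)\ge D_\alpha(\rho'\|\sigma')$ for all $0<\alpha<1$.*

*(ii) There are overlaps $c_N=e^{-o(N)}$ such that $\succeq$ holds between $N$ copies of the first pair, with one qubit of overlap $c_N$ attached, and $N$ copies of the second.*

*One may take $c_N$ inverse polynomial in $N$. If $c(\rho,\sigma)<1$ and $\rho'\neq\sigma'$, the rate of $\succeq$ without any auxiliary qubit is $\inf_{0<\alpha<1}D_\alpha(\rho\|\sigma)/D_\alpha(\rho'\|\sigma')$.*

***Theorem 4*** (*Uniqueness*). *A real-valued function $\mathcal D$ on nonorthogonal pairs is additive under tensor products and monotone under $\succeq$ if and only if*

$$\mathcal D(\rho,\sigma)=-\int_{[0,1]}\ln\operatorname{tr}\rho^\alpha\sigma^{1-\alpha}\,d\eta(\alpha)\tag{9}$$

*for a finite positive measure $\eta$, with the endpoints defined by continuity. If $\mathcal D$ is also symmetric, it is a positive mixture of the $\tilde D_\alpha$ with $0\le\alpha\le1/2$.*

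We outline the argument and prove sharpness below, then compare with earlier work. The remaining proofs are in the Appendix.

***Formalism –*** The proof in [3] turns a Hermitian observable into a complex random variable. We reverse this passage in two steps.

First, both sides of (4) are minima of a weighted sum of two squared norms. Ameur's interpolation theorem [9] converts an inequality between such minima into a linear map that contracts both norms. This yields matrices $T_k$ from the support of $\rho$ to that of $\sigma$.

Second, these matrices must be completed to Hermitian observables. Taking Hermitian parts does not work, because the relevant norms of $T_k^\dagger$ are not controlled. Instead we prescribe the blocks

$$\Pi_\rho\hat\theta_k\Pi_\rho=\mu_k\Pi_\rho,\qquad \Pi_\sigma\hat\theta_k\Pi_\sigma=\nu_k\Pi_\sigma,\qquad \Pi_\sigma\hat\theta_k\Pi_\rho=T_k .\tag{10}$$

This is possible when the supports meet only in zero, and it costs a factor of at most $1/(1-c)$ in the covariances (Lemma 4). The auxiliary qubit serves to separate the supports.

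Two observables suffice to show sharpness. For $v,w>0$, take $\mu=(1,0)$, $\nu=0$, $V=wJ$ and $W=vJ$, where $J=\frac14\begin{pmatrix}1&i\\-i&1\end{pmatrix}$. Then

$$S_\lambda=\frac{1-\lambda}w+\frac\lambda v,\qquad F_*=\frac{vw}{(1+v)(1+w)}.\tag{11}$$

For any pair meeting this specification, $a=\hat\theta_1+i\hat\theta_2$ obeys

$$a\Pi_\rho=\Pi_\rho,\qquad a\Pi_\sigma=0,\qquad \operatorname{tr}\sigma aa^\dagger\le v .\tag{12}$$

Consider the erasure pair $\operatorname{diag}(p,1-p,0)$, $\operatorname{diag}(p,0,1-p)$, for which $\Omega_\lambda=p$. Attach a qubit of overlap $c$. Then $\Omega_\lambda=pc$, and the supports have overlap $c$.

In the qubit block over the first level, write $\psi=\sqrt c\,\phi+\sqrt{1-c}\,\chi$ with $\chi\perp\phi$. Equation (12) forces $a\chi=\psi/\sqrt{1-c}$. Meeting the specification therefore requires

$$v\ge p\,|\langle\phi|a|\chi\rangle|^2=\frac{pc}{1-c}.\tag{13}$$

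Choose $w=v$ slightly below this threshold. The specification is not met, although $\Omega_\lambda(1+S_\lambda)$ is arbitrarily close to $1-c+pc$. Alternatively, choose $w=v=p/(1-p)$. The erasure pair then obeys (4), while (13) requires $c\le1/(2-p)$. Letting $p\to0$ proves Theorem 1(d).

For the constant 4, put $U=2\Pi_\sigma-1$. By (12) and Cauchy-Schwarz, every pair meeting the specification obeys

$$F_H=\big|\operatorname{tr}\sqrt\sigma\,a\,(1-\Pi_\sigma)\sqrt\rho\,\Pi_\sigma\big|^2\le\frac v4\big(1-\operatorname{tr}\sqrt\rho\,U\sqrt\rho\,U\big)\le\frac v4 .$$

Since $F_*/v\to1$ as $w\to\infty$ and $v\to0$, the constant cannot be improved.

***Discussion –*** For $n=1$ and $\lambda=1/2$, relation (4) is the bound on the triangular discrimination that underlies [3]. With symmetrized covariances, it is the inequality behind the matrix relation of [6]. Its proof is the standard restriction of a variational problem [10].

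The commutators can matter greatly. In example (11), replacing $V,W$ by their real parts gives $S_\lambda\to0$ as $w\to\infty$, so the resulting fidelity bound becomes empty. Our bound tends to $v/(1+v)$, which can be arbitrarily small.

For commuting states, such as forward and backward path distributions, Theorem 1(a) describes exactly which means and covariance bounds can be met. The closest converse we know in thermodynamics is that of Ray *et al.* [11], who found the most precise current of a given time-symmetric process. Comparing experiments through variances of unbiased estimators is an older idea in statistics [12]. The quantity $\lambda(1-\lambda)M_\lambda$ is Personick's minimum mean-square error [13] for a binary parameter, and harmonic overlaps of the form (2) also appear in one-shot hypothesis testing [14].

Part (a) is a short consequence of Ameur's theorem. To our knowledge, the completion (10), its sharp constant and the consequences drawn here are new.

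Theorem 2 gives an operational reading of the two sides of the inequality in [3]. For full-rank states, take $(\rho\otimes\sigma,\sigma\otimes\rho)$ as the source and the two-level pair of strength $s\in(0,1)$ as the target. The rate is

$$\min_{1/2\le\alpha\le2}\frac{\bar D_\alpha(\rho\|\sigma)+\bar D_\alpha(\sigma\|\rho)}{B(\alpha,s)} .$$

For $\alpha\le1$ the numerator is $2\tilde D_\alpha$. Above order 1 the sandwiched version takes over, and orders above 2 do not enter.

The model for Theorems 2–4 is the work of Mu, Pomatto, Strack and Tamuz [15] on classical experiments under stochastic maps, where all orders $\alpha\ge1/2$ enter. For commuting pairs, Theorem 1(a) and the $\chi^2$ criterion of [16] identify $\succeq_{\rm v}$ with the less noisy order of binary-input channels. Thus (8) also gives the many-copy rate of that order. For quantum channels, allowing a vanishing error on one state gives a ratio of relative entropies [17]. Our simulations are exact, but they need not be channels.

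The qubit in Theorem 3 cannot always be dropped. The erasure pair and two pure states of overlap $p$ have the same $D_\alpha$ for $0<\alpha<1$. Yet no number of copies of the former simulates the latter under $\succeq$. The pure pair has an operator obeying the first two equations of (12), which is impossible when the supports intersect.

Finally, Theorem 4 singles out Holevo's fidelity. It is the only multiplicative extension of the classical fidelity that is positive on nonorthogonal pairs and never decreases under $\succeq$. Indeed, (9) takes the same value on a pair and on its Nussbaum-Szkoła distributions.

***Conclusions –*** Uncertainty relations characterize the attainable means and covariances of two states: exactly for symmetrized covariances, and up to one qubit when commutators are kept. For many copies, the characterization reduces to Rényi relative entropies.

Two restrictions remain. We have no exact criterion with commutators and without the auxiliary qubit, and Corollary 1 does not cover $\alpha\ge1$. Also, the observables we construct need not be local, or be currents of a prescribed dynamics.

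***Appendix –*** We begin with quadratic forms and then turn to states. Below, $\|\cdot\|_2$ is the Hilbert-Schmidt norm. For a Hermitian form, $g(x)$ abbreviates $g(x,x)$.

***Definition 1.*** For positive semidefinite forms $g,h$ on a finite-dimensional space, let

$$K_\lambda(x)=\min_z\left[\frac{g(x-z)}{1-\lambda}+\frac{h(z)}\lambda\right].$$

Up to normalization and a change of parameter, this is the square of Peetre's quadratic $K$-functional.

***Lemma 1*** (Ameur [9]). *Let $g,h$ and $g',h'$ be positive definite forms on finite-dimensional complex spaces $\mathcal E$ and $\mathcal E'$. Let $x\in\mathcal E$ and $y\in\mathcal E'$ satisfy $K_\lambda(y)\le K_\lambda(x)$ for all $\lambda$. Then some linear $T:\mathcal E\to\mathcal E'$ obeys*

$$Tx=y,\qquad g'(Tz)\le g(z),\qquad h'(Tz)\le h(z)\quad\text{for all }z .$$

The version with two spaces follows from the version with one by taking their direct sum.

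***Lemma 2.*** *Lemma 1 also holds over the reals, and for semidefinite $g,h$. The forms $g',h'$ may be semidefinite too, provided that $x\ne0$, $g'(y)\le g(x)$ and $h'(y)\le h(x)$.*

*Proof.* In the real case, complexify and take the real part of $T$. For semidefinite $g,h$, add $\epsilon$ times a definite form to each, which only increases $K_\lambda(x)$. The resulting maps stay bounded as $\epsilon\to0$, and any limit point works.

For semidefinite $g',h'$, choose a basis that diagonalizes both. Split $y=y_r+y_g+y_h+y_0$ according to whether both forms, only $g'$, only $h'$, or neither is positive on a basis vector. Then $K_\lambda(y)=K_\lambda(y_r)$, and the previous case gives a map $T_r$ into the first summand with $T_rx=y_r$.

The form $\tilde g=g-g'\circ T_r$ is semidefinite, and $\tilde g(x)\ge g'(y_g)$. If $y_g\ne0$, add to $T_r$ the map $z\mapsto y_g\,\tilde g(x,z)/\tilde g(x)$. By Cauchy-Schwarz it contributes at most $\tilde g(z)$ to $g'$, and it contributes nothing to $h'$. Treat $y_h$ in the same way. Finally add $y_0$ times any linear functional equal to 1 at $x$. ∎

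***Definition 2.*** Given a specification, put $e=(1,\mathbf 0)$ and, for $z=(z_0,\mathbf z)\in\mathbb C^{n+1}$,

$$g(z)=|z_0+\mu\cdot\mathbf z|^2+\mathbf z^\dagger V\mathbf z,\qquad h(z)=|z_0+\nu\cdot\mathbf z|^2+\mathbf z^\dagger W^T\mathbf z .$$

Choose a basis that diagonalizes both forms, with diagonal entries $g_i,h_i$, and in which $e$ has coordinates $\epsilon_i\ge0$. Set $P_i=g_i\epsilon_i^2$ and $Q_i=h_i\epsilon_i^2$. These are probability distributions on $n+1$ points, since $g(e)=h(e)=1$.

***Lemma 3.*** *We have*

$$K_\lambda(e)=\frac1{1+S_\lambda}=\Omega_\lambda(P,Q),\tag{14}$$

$$\Omega_\lambda(\rho,\sigma)=\min_X\left[\frac{\|(1-X)\sqrt\rho\|_2^2}{1-\lambda}+\frac{\|\sqrt\sigma X\|_2^2}\lambda\right],\tag{15}$$

$$\operatorname{tr}\rho^\alpha\sigma^{1-\alpha}=\int_0^1\beta_\alpha(\lambda)\,\Omega_\lambda(\rho,\sigma)\,d\lambda\qquad(0<\alpha<1).\tag{16}$$

*Restricting (15) to Hermitian $X$ gives $M_\lambda$. Moreover, $\Omega_\lambda=K_\lambda(\Pi_\sigma\Pi_\rho)$ in the space of operators $Y=\Pi_\sigma Y\Pi_\rho$, with the definite forms $\|Y\sqrt\rho\|_2^2$ and $\|\sqrt\sigma Y\|_2^2$.*

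*Proof.* Put $a=1-z_0-\mu\cdot\mathbf z$ and $b=z_0+\nu\cdot\mathbf z$. Then $K_\lambda(e)$ is the minimum of

$$\frac{|a|^2}{1-\lambda}+\frac{|b|^2}\lambda+\mathbf z^\dagger\Big(\frac V{1-\lambda}+\frac{W^T}\lambda\Big)\mathbf z$$

subject to $a+b+(\mu-\nu)\cdot\mathbf z=1$. By Cauchy-Schwarz this minimum is $1/(1+S_\lambda)$.

The other variational identities follow from

$$\min_x\Big[\frac{p|u-x|^2}{1-\lambda}+\frac{q|x|^2}\lambda\Big]=\frac{pq\,|u|^2}{\lambda p+(1-\lambda)q}.$$

Apply it to each coordinate of $z$ in the diagonal basis, to each entry $\langle q_j|X|p_i\rangle$ or $\langle q_j|Y|p_i\rangle$, or to each eigenvalue of a Hermitian $X$ with fixed eigenbasis.

Equation (16), a representation also used in [5], follows from the beta integral

$$\int_0^1\frac{\beta_\alpha(\lambda)\,d\lambda}{\lambda p+(1-\lambda)q}=p^{\alpha-1}q^{-\alpha}.\qquad∎$$

***Lemma 4*** (*Hermitian completion*). *Let $c=c(\rho,\sigma)<1$. Let $T$ be a linear map from $\mathbb C^{n+1}$ to operators $Y=\Pi_\sigma Y\Pi_\rho$, with $Te=\Pi_\sigma\Pi_\rho$. Suppose that*

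$$\|(Tz)\sqrt\rho\|_2^2\le(1-c)\,g(z)\quad\text{whenever }z_0+\mu\cdot\mathbf z=0,$$

$$\|\sqrt\sigma\,(Tz)\|_2^2\le(1-c)\,h(z)\quad\text{whenever }z_0+\nu\cdot\mathbf z=0 .$$

*Then the pair meets the specification.*

*Proof.* The supports $\mathcal H_\rho,\mathcal H_\sigma$ meet only in zero. We work in their sum, and extend the observables by zero on its orthogonal complement.

Let $T_k$ be the image of the $k$th standard unit vector, for $1\le k\le n$. Each vector is uniquely $u+v$ with $u\in\mathcal H_\rho$ and $v\in\mathcal H_\sigma$. Hence

$$\langle u+v,\hat\theta_k(u+v)\rangle=\mu_k\|u\|^2+\nu_k\|v\|^2+2\operatorname{Re}\langle v,T_ku\rangle$$

defines a Hermitian operator. It has the blocks (10), and so it has the required means.

We claim that every $\xi\perp\mathcal H_\rho$ in this space obeys

$$\|\Pi_\sigma\xi\|^2\ge(1-c)\|\xi\|^2.\tag{17}$$

Indeed, $\xi=(1-\Pi_\rho)v$ for some $v\in\mathcal H_\sigma$, so $\|\xi\|^2\ge(1-c)\|v\|^2$. Also $\|\xi\|^2=\langle v,\xi\rangle\le\|v\|\,\|\Pi_\sigma\xi\|$. Together these give (17). The same holds with $\rho$ and $\sigma$ exchanged.

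Let $X=z_0+\sum_kz_k\hat\theta_k$, so that $\Pi_\sigma X\Pi_\rho=Tz$. If $z_0=-\mu\cdot\mathbf z$, then $\Pi_\rho X\Pi_\rho=0$. Applying (17) to the columns of $X\sqrt\rho$ gives

$$\mathbf z^\dagger C_\rho\mathbf z=\|X\sqrt\rho\|_2^2\le\frac{\|(Tz)\sqrt\rho\|_2^2}{1-c}\le\mathbf z^\dagger V\mathbf z .$$

If $z_0=-\nu\cdot\mathbf z$, then $\Pi_\sigma X^\dagger\Pi_\sigma=0$ and $\Pi_\rho X^\dagger\Pi_\sigma=(Tz)^\dagger$. The exchanged version of (17) gives

$$\mathbf z^\dagger C_\sigma^T\mathbf z=\|X^\dagger\sqrt\sigma\|_2^2\le\frac{\|\sqrt\sigma\,(Tz)\|_2^2}{1-c}\le\mathbf z^\dagger W^T\mathbf z .\qquad∎$$

***Proof of Theorem 1.*** Suppose that the observables exist, and insert $X=z_0+\sum_kz_k\hat\theta_k$ in (15). The two squared norms are at most $g(e-z)$ and $h(z)$. Minimizing over $z$ proves (b). Using only real $z$ proves necessity in (a).

For sufficiency in (a), apply the real case of Lemma 2 with $x=e$ and $y=1$. The target space consists of Hermitian operators, with the forms $\operatorname{tr}\rho X^2$ and $\operatorname{tr}\sigma X^2$. All four forms take the value 1 on the respective vectors $x,y$.

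The semidefinite form $g(z)-\operatorname{tr}\rho(Tz)^2$ vanishes at $e$, so $e$ lies in its kernel. Thus $\operatorname{tr}\rho\,Tz=g(e,z)=z_0+\mu\cdot\mathbf z$, and likewise for $\sigma$. The images of the unit vectors therefore have the required means. The contraction inequalities then give the required variances.

For (c), apply Lemma 2 to the forms $(1-c)g$ and $(1-c)h$, with $x=e$ and $y=\Pi_\sigma\Pi_\rho$. By Lemma 3, its hypothesis is exactly (5). Lemma 4 then supplies the observables. Attaching a qubit of overlap $c$ multiplies $\Omega_\lambda$ by $c$ and makes the overlap of the supports at most $c$. For $c=1/2$, this turns (4) into (5).

Part (d) was proved after (13). ∎

***Proof of Corollary 1.*** Integrating (4) with (16) gives (6) and the upper bound in (7). By (14), the commuting pair $(P,Q)$ obeys (4) with equality. After a qubit of overlap $1/2$ is attached, it meets the specification and has $\operatorname{tr}\rho^\alpha\sigma^{1-\alpha}=Z_\alpha/2$. If $V,W$ are real, the proof of Theorem 1(a) with diagonal matrices shows that $(P,Q)$ itself meets it.

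It remains to prove the bound $F_*^2$. The case $F_*=0$ is trivial. If $F_*=1$, then $\mu=\nu$, and identical states with constant observables suffice. Otherwise, let $\zeta_i$ be the coordinates of $z$ in the diagonal basis, and define

$$m(z)=F_*^{-1/2}\sum_i\sqrt{g_ih_i}\,\epsilon_i\zeta_i .$$

Since $\sum_i\sqrt{P_iQ_i}=\sqrt{F_*}$, we have $m(e)=1$. The condition $z_0+\mu\cdot\mathbf z=0$ reads $\sum_i\sqrt{P_ig_i}\,\zeta_i=0$. Under this condition, Cauchy-Schwarz gives

$$|m(z)|^2\le g(z)\sum_i\Big(\sqrt{Q_i/F_*}-\sqrt{P_i}\Big)^2=\frac{1-F_*}{F_*}\,g(z).$$

The same holds with $\nu,h$ in place of $\mu,g$. Take pure states of overlap $F_*$ and $Tz=m(z)\Pi_\sigma\Pi_\rho$. Lemma 4 applies, and $F_H=F_*^2$. Optimality of the constant 4 was shown in the main text. ∎

For the remaining theorems, use the specification given by a basis of observables of $(\rho',\sigma')$. By Lemma 3, $1/(1+S_\lambda)$ is then $\Omega_\lambda(\rho',\sigma')$. With real parts of the covariances, it is $M_\lambda(\rho',\sigma')$. In particular,

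$$(\rho,\sigma)\succeq_{\rm v}(\rho',\sigma')\iff M_\lambda(\rho,\sigma)\le M_\lambda(\rho',\sigma')\ \text{ for all }\lambda.\tag{18}$$

***Lemma 5.*** *Let $a_i,b_i>0$ for $1\le i\le k$, and let $a_{\mathbf i},b_{\mathbf i}$ be their products along words of length $N$. There is a constant $C$, independent of $N\ge1$ and $t>0$, such that*

$$\sum_{\mathbf i}\min(a_{\mathbf i},tb_{\mathbf i})\ge(N+1)^{-C}\min_{0\le s\le1}t^s\Big(\sum_ia_i^{1-s}b_i^s\Big)^N .$$

*Proof.* We use the method of types. For a distribution $\pi$, put $f_a(\pi)=\sum_i\pi_i\ln(a_i/\pi_i)$, and define $f_b$ likewise. The words of type $\pi$ contribute at least $(N+1)^{-k}\min(e^{Nf_a},te^{Nf_b})$. Rounding an arbitrary $\pi$ to a type changes $Nf_a$ and $Nf_b$ by $O(\ln(N+1))$.

The function $(1-s)Nf_a+s(Nf_b+\ln t)$ is concave in $\pi$ and affine in $s$. We may therefore exchange the maximum over $\pi$ with the minimum over $s$. Its maximum over $\pi$ is $s\ln t+N\ln\sum_ia_i^{1-s}b_i^s$. ∎

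***Lemma 6.*** *Let $\rho,\sigma$ have full rank, and put $\Psi(\alpha)=(\alpha-1)\bar D_\alpha(\rho\|\sigma)$. For $t=\lambda/(1-\lambda)=e^{-Nx}$, let $L_N(x)=(1-\lambda)M_\lambda(\rho^{\otimes N},\sigma^{\otimes N})$. Then, uniformly in $x\in\mathbb R$,*

$$-\tfrac1N\ln L_N(x)\to I_-(x):=\max_{0\le\alpha\le1}[(\alpha-1)x-\Psi(\alpha)],$$

$$-\tfrac1N\ln(1-L_N(x))\to I_+(x):=\max_{1\le\alpha\le2}[(\alpha-1)x-\Psi(\alpha)].$$

*The continuous function $\Psi$ is convex on each of these two intervals.*

*Proof.* The argument adapts the standard derivations of testing exponents [7,18,19]. In terms of outcome distributions of projective measurements,

$$L_N=\min\sum\frac{pq}{tp+q},\qquad 1-L_N=\max\sum\frac{tp^2}{tp+q}.$$

The first summand lies between $\frac12\min(p,q/t)$ and $\min(p,q/t)$. The second lies between $\frac12\min(p,tp^2/q)$ and $\min(p,tp^2/q)$.

For $A,B\ge0$ and $0\le\alpha\le1$, some projection $\Pi$ obeys $\operatorname{tr}A(1-\Pi)+\operatorname{tr}B\Pi\le\operatorname{tr}A^\alpha B^{1-\alpha}$ [18]. Hence $L_N\le t^{\alpha-1}e^{N\Psi(\alpha)}$. For the matching lower bound, use $M_\lambda\ge\Omega_\lambda$ and apply Lemma 5 to the Nussbaum-Szkoła distributions, with $1/t$ in place of $t$.

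For $1\le\alpha\le2$, data processing of $\bar D_\alpha$ [8] gives $1-L_N\le t^{\alpha-1}e^{N\Psi(\alpha)}$.

For the reverse bound, let $\mathcal P$ be the pinching by the eigenspaces of $\sigma^{\otimes k}$. There are at most $v_k=(k+1)^d$ of these, where $d$ is the dimension, and $\rho^{\otimes k}\le v_k\mathcal P(\rho^{\otimes k})$. Measuring in a common eigenbasis of $\mathcal P(\rho^{\otimes k})$ and $\sigma^{\otimes k}$ therefore gives

$$v_k^{-2}e^{k\Psi(\alpha)}\le\sum p^\alpha q^{1-\alpha}\le e^{k\Psi(\alpha)}\qquad(1\le\alpha\le2).\tag{19}$$

Repeat this measurement on $\lfloor N/k\rfloor$ blocks, and apply Lemma 5 with $a=p$ and $b=p^2/q$. Letting $N\to\infty$ and then $k\to\infty$ proves the second limit. None of the error terms depends on $x$.

Finally, $\ln\sum p^\alpha q^{1-\alpha}$ is convex in $\alpha$. This gives convexity of $\Psi$ on $[0,1]$ directly, and on $[1,2]$ through (19). ∎

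***Proof of Theorem 2.*** Let primes on $L_N$ and $I_\pm$ refer to $\lfloor rN\rfloor$ copies of the second pair, still with $t=e^{-Nx}$. Lemma 6 applies to them with $r\Psi'$ in place of $\Psi$. By (18), simulation means that $L_N\le L_N'$ everywhere.

If this holds for all large $N$, then $I_-\ge I_-'$ and $I_+\le I_+'$. Legendre duality gives $\Psi\le r\Psi'$ on $[0,1]$ and $\Psi\ge r\Psi'$ on $[1,2]$. The same holds with the two states of each pair exchanged. Hence $r\le R$.

Conversely, let $0<r<R$. For $0<\alpha<1$ we have $(1-\alpha)D_\alpha(\rho\|\sigma)=\alpha D_{1-\alpha}(\sigma\|\rho)$. So (8) gives

$$\Psi<r\Psi'\ \text{ on }(0,1),\qquad \Psi>r\Psi'\ \text{ on }(1,2].$$

Since $M_\lambda(\rho,\sigma)=M_{1-\lambda}(\sigma,\rho)$, it suffices to treat $x\ge0$. Fix $x_0$ with $rD(\rho'\|\sigma')<x_0<D(\rho\|\sigma)$.

For $0\le x\le x_0$, we have $I_-(x)>0$. If the maximum defining $I'_-(x)$ occurs at an endpoint, then $I'_-(x)\le0$. If it occurs in the interior, the inequality $\Psi<r\Psi'$ applies there. In both cases $I_-(x)>I'_-(x)$, and the gap is uniform by compactness.

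For $x\ge x_0$, we have $I'_+(x)>0$. If the maximum defining $I_+(x)$ occurs at $\alpha=1$, then $I_+(x)=0$. Otherwise $I'_+(x)-I_+(x)\ge\Psi(\alpha)-r\Psi'(\alpha)>0$ at the maximizer.

This second gap is also uniform. For $x\ge2\Psi(2)$, the maximizer obeys $(\alpha-1)x\ge x-\Psi(2)\ge x/2$, so it lies in $[3/2,2]$. The remaining values of $x$ form a bounded interval, where compactness applies.

The uniform limits in Lemma 6 now give $L_N\le L'_N$ for all $x\ge0$, once $N$ is large. ∎

***Proof of Theorem 3.*** For a nonorthogonal pair $\mathsf A=(\rho,\sigma)$, put $\Lambda_{\mathsf A}(\alpha)=-\ln\operatorname{tr}\rho^\alpha\sigma^{1-\alpha}$, extended continuously to $[0,1]$. With $t=\lambda/(1-\lambda)$, let

$$G_N(\mathsf A)=\min_{0\le\alpha\le1}t^{\alpha-1}e^{-N\Lambda_{\mathsf A}(\alpha)} .$$

Apply Lemma 5 on the common support of the Nussbaum-Szkoła distributions. Together with the bounds on $pq/(tp+q)$ used in Lemma 6, it gives

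$$\tfrac12(N+1)^{-C}G_N(\mathsf A)\le(1-\lambda)\,\Omega_\lambda(\mathsf A^{\otimes N})\le G_N(\mathsf A).\tag{20}$$

Let $\mathsf B$ be the second pair. If (i) holds, then (20) gives $\Omega_\lambda(\mathsf A^{\otimes N})\le2(N+1)^C\,\Omega_\lambda(\mathsf B^{\otimes N})$. Any overlap $c_N\le\frac14(N+1)^{-C}$ then gives (5), and hence (ii). Conversely, (ii), (4) and (16) give $c_Ne^{-N\Lambda_{\mathsf A}}\le e^{-N\Lambda_{\mathsf B}}$, which implies (i).

Now suppose that $c=c(\rho,\sigma)<1$, and let $R$ be the stated infimum. Equations (4) and (16) bound the rate by $R$.

Both endpoint values of the concave function $\Lambda_{\mathsf A}$ are at least $\ln(1/c)$. For $0<r<R$, it follows that

$$\Lambda_{\mathsf A}-r\Lambda_{\mathsf B}\ge(1-r/R)\ln(1/c)>0\quad\text{on }[0,1].$$

This exponential margin exceeds the polynomial loss in (20). The supports of $N$ copies have overlap $c^N\le c$, so (5) holds for large $N$ without an auxiliary qubit. ∎

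***Proof of Theorem 4.*** Each functional $\mathsf A\mapsto\Lambda_{\mathsf A}(\alpha)$ is additive, and it is monotone by (4) and (16). The same is therefore true of (9).

For the converse, let $\mathsf Q$ be the qubit pair of overlap $1/2$. Suppose that $\Lambda_{\mathsf A}\ge\Lambda_{\mathsf B}$. The previous proof gives

$$\mathsf A^{\otimes N}\otimes\mathsf Q^{\otimes k_N}\succeq\mathsf B^{\otimes N}\quad\text{with }k_N=O(\ln(N+1)).$$

Additivity and $N\to\infty$ yield $\mathcal D(\mathsf A)\ge\mathcal D(\mathsf B)$.

We finish by a representation argument in the manner of [15]. The functions $(\Lambda_{\mathsf A}-\Lambda_{\mathsf B})/k$, with $k$ a positive integer, form a rational subspace of $C[0,1]$. By the implication just proved and additivity,

$$\ell\Big(\frac{\Lambda_{\mathsf A}-\Lambda_{\mathsf B}}k\Big)=\frac{\mathcal D(\mathsf A)-\mathcal D(\mathsf B)}k$$

is well defined, rationally linear and positive.

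The subspace contains the constant $\Lambda_{\mathsf Q}=\ln2$, so $|\ell(f)|\le\|f\|_\infty\,\mathcal D(\mathsf Q)/\ln2$. Thus $\ell$ extends to the closure, a real subspace on which $\|\ell\|=\ell(1)$. The Hahn-Banach and Riesz theorems give a positive measure $\eta$ satisfying (9).

If $\mathcal D$ is symmetric, average (9) over the exchange of the two states. The integrand becomes $\frac12[\Lambda(\alpha)+\Lambda(1-\alpha)]$, which is invariant under $\alpha\mapsto1-\alpha$. On $[0,1/2]$ it equals $(1-\alpha)\tilde D_\alpha$. ∎
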